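# Sub-Gaussian Estimation of Optimized Certainty Equivalent Risk: The Exact Price of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the Optimized Certainty Equivalent (OCE) risk from i.i.d. samples when the disutility function is $\mu$-strongly convex and $L$-smooth. We ask whether the error can be bounded by the Gaussian term that the central limit theorem suggests, with no other dependence on the loss distribution. We construct an estimator for which this holds whenever the asymptotic variance is finite. The Gaussian term is inflated by the factor $2\sqrt\kappa/(1+\sqrt\kappa)$, where $\kappa=L/\mu$, and there is a distribution-free remainder of order $n^{-2}$. We prove that this factor is the best possible, as are the orders of the remainder and of the required sample size. We also characterize the disutility functions for which no inflation is needed. Finally, we apply the bound to variance estimation and to a risk-aware bandit problem.

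## 1 Introduction

Risk-aware decisions are usually based on a risk measure that has been estimated from data. The Optimized Certainty Equivalent (OCE) of Ben-Tal and Teboulle [1] is a widely used family of such measures. It assigns to a loss $X$ the value $\min_\xi\{\xi+\mathbb E\phi(X-\xi)\}$, where $\phi$ is a convex disutility function. A quadratic $\phi$ gives the mean-variance risk.

Ghosh, Prashanth and Jagannathan [2] analyze the sample average approximation (SAA) of the OCE risk for $\mu$-strongly convex and $L$-smooth $\phi$. The leading term of their mean-squared error bound is proportional to $s^2/n$, where $s^2=\operatorname{Var}\phi(X-e^*)$ and $e^*$ is the minimizer. This $s^2$ is the asymptotic variance of the SAA [3, Chapter 5]. Their other terms involve moments of $\phi'(X-e^*)$, which $s$ does not control. Their concentration bound assumes a sub-Gaussian loss and has a sub-exponential tail.

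It is natural to ask how much of this is needed. The central limit theorem suggests an error of $s\sqrt{2\log(1/\delta)/n}$ at confidence $1-\delta$. Can an estimator guarantee this error for every distribution, and what does the condition number $\kappa=L/\mu$ cost?

**Our contributions.** First, we construct an estimator that needs no information about the distribution. For $n\gtrsim\kappa\log(1/\delta)$ and small $\delta$, its error is at most
$$
\Big(\frac{2\sqrt\kappa}{1+\sqrt\kappa}+\epsilon\Big)\,s\sqrt{\frac{2\log(1/\delta)}n}+O_\epsilon\Big(\frac L{\mu^2}\,\frac{\log^2(1/\delta)}{n^2}\Big)
$$
with probability at least $1-\delta$. The distribution enters only through $s$.

Second, we show that each part of this statement is needed. The leading constant cannot be lowered, even if an arbitrarily large distribution-free remainder is allowed. The remainder cannot be removed for any $\phi$. The orders of the remainder and of the sample size are optimal in $\mu$, $L$, $n$ and $\delta$.

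Third, we give a necessary and sufficient condition on $\phi$ for the Gaussian constant $1$ to be attainable.

**Related work.** Concentration bounds for the SAA of the OCE risk are given in [4] for bounded losses, in [5] for Lipschitz $\phi$, and in [2] for the class studied here. Moment bounds for more general $\phi$ appear in [6]. For the mean, Catoni [7] obtained the Gaussian constant when the variance is known, and Lee and Valiant [8] obtained it when the variance is unknown. Such estimators must depend on $\delta$ [9], and ours does too. The closest results compare with ours as follows.

(i) The bounds of [2, 4, 5, 6] depend on tail or moment parameters other than $s$. For the SAA this is unavoidable (Remark 2).

(ii) Bartl and Eckstein [10] estimate the expected shortfall at its asymptotic variance under heavy tails. Their constants are not sharp, and their bound has a distribution-dependent term of order $1/n$. Bartl and Mendelson [11] obtain Gaussian rates for the minimizer of a convex stochastic program, above a distribution-dependent sample size. Our remainder and sample size are distribution-free.

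(iii) The variance estimator of [7] needs a known bound on the kurtosis. Corollary 1 attains the Gaussian constant with no such bound.

Several of our tools are borrowed. Building estimators from Hellinger two-point inequalities goes back to [12], and gives exact exponents for the mean in [13]. Empirical likelihood [14] was applied to optimal values in [15, 16]. The duality in Lemma 2 is of the kind used in [17, 18]. Its mixture argument refines that of [18], which loses a $\log n$ term, and an $n$-free bound for finite alphabets is in [19]. The ratio of the two Bregman divergences in Appendix A is the quantity behind the symmetry coefficient of [20].

## 2 OCE Risk Measure

For $0<\mu\le L$, let $\Phi(\mu,L)$ be the set of differentiable $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, $\phi'(0)=1$ and
$$\mu(y-x)\le\phi'(y)-\phi'(x)\le L(y-x)\qquad\text{for all }x<y.$$
Throughout, $\phi\in\Phi(\mu,L)$, and
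$$\kappa=\frac L\mu,\qquad C_\kappa=\frac{2\sqrt\kappa}{1+\sqrt\kappa}\in[1,2).$$
We do not require $\phi$ to be monotone, since no strongly convex function on $\mathbb R$ is.

**Definition 1.** For a distribution $P$ with a finite second moment, the OCE risk is
$$\rho(P)=\min_\xi\{\xi+\mathbb E_P\phi(X-\xi)\}.$$
Its minimizer $e_P$ is the unique root of $\mathbb E_P\phi'(X-e_P)=1$. We write $s_P^2=\operatorname{Var}_P\phi(X-e_P)$.

For example, $\phi(z)=z+cz^2$ has $\kappa=1$ and gives $\rho(P)=\mathbb E_PX+c\operatorname{Var}_PX$.

We use the following standard facts. The derivative $\phi''$ exists almost everywhere and lies in $[\mu,L]$. With $\psi=\phi-\min\phi$,
$$z+\tfrac\mu2z^2\le\phi(z)\le z+\tfrac L2z^2,\qquad 2\mu\,\psi(z)\le\phi'(z)^2\le2L\,\psi(z).\tag{1}$$
In particular, $s_P<\infty$ if and only if $P$ has a finite fourth moment.

For finitely supported $P$ and $Q$, the Hellinger distance is defined by $H(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

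## 3 OCE Risk Estimation and Concentration

**The estimator.** Let $X_1,\dots,X_n$ be i.i.d. samples from $P$. For $\tau>0$, let $\mathcal Q_n(\tau)$ be the set of distributions
$$Q=\sum_{i=1}^nw_i\delta_{X_i}+\Big(1-\sum_{i=1}^nw_i\Big)\nu,\qquad w_i>0,\quad\sum_iw_i\le1,\quad\prod_i(nw_i)\ge e^{-\tau},$$
where $\nu$ is any finitely supported distribution. This is an empirical likelihood region that may place mass outside the sample. Given $\epsilon\in(0,1]$ and $t>0$, set $\tau=(1+\epsilon/4)t$ and
$$\hat\rho_n=\sup_{Q\in\mathcal Q_n(\tau)}\Big\{\rho(Q)-(1+\epsilon)\,s_Q\sqrt{2t/n}\Big\}.\tag{2}$$
Each plausible distribution is thus penalized by its own asymptotic standard deviation. For fixed $(w_i)$ and $\nu$, the expression in braces is continuous in the sample, so $\hat\rho_n$ is measurable.

**Two lemmas.** The analysis rests on a deterministic inequality, which is the source of the constant $C_\kappa$.

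**Lemma 1.** *Let $0<\gamma\le1/100$ and $0<r\le\gamma^2/\sqrt\kappa$. If $P$ and $Q$ are finitely supported and $H(P,Q)\le r$, then*
$$\rho(Q)-\rho(P)\le r\big[(C_\kappa+20\gamma)s_P+(1+20\gamma)s_Q\big]+\frac{10\kappa r^4}{\mu\gamma^3}.$$

*Proof.* See Appendix A.

The true distribution need not belong to $\mathcal Q_n(\tau)$. However, $e_P$, $\rho(P)$ and $s_P$ are determined by three moment equations, and these can be matched.

**Lemma 2.** *For each $\epsilon\in(0,1]$ there is $M_0\ge1$ with the following property. Let $Z:\mathbb R\to\mathbb R^3$ be continuous with $\mathbb E_PZ=0$, let $\delta\in(0,1)$, and let $\tau\ge(1+\epsilon/4)\log(M_0/\delta)$. With probability at least $1-\delta$, some $Q\in\mathcal Q_n(\tau)$ satisfies $\mathbb E_QZ=0$.*

*Proof.* See Appendix B.

**Bounds for OCE risk estimation.** Combining the lemmas gives our main upper bound.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there is $M$, depending only on $\epsilon$, with the following property. Let $\delta\in(0,1)$, $t=\log(M/\delta)$ and $n\ge M\kappa t$. For every $P$ with a finite fourth moment, with probability at least $1-\delta$,*
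$$-(1+\epsilon)\,s_P\sqrt{\frac{2t}n}\ \le\ \hat\rho_n-\rho(P)\ \le\ (C_\kappa+\epsilon)\,s_P\sqrt{\frac{2t}n}+M\frac L{\mu^2}\Big(\frac tn\Big)^2.$$

*Proof.* See Appendix C.

The inflation and the remainder affect only overestimation of the risk. Underestimation obeys the Gaussian bound.

**Remark 1.** Let $P$ be $\sigma$-sub-Gaussian with mean $m$, as in [2]. Then $|\phi'(m-e_P)-1|\le L\,\mathbb E|X-m|\le L\sigma$ and $\mathbb E(X-m)^4\le16\sigma^4$. Expanding $\phi$ around $m-e_P$ gives $s_P\le\sigma+3L\sigma^2$. The resulting bound is free of $e_P$, unlike the concentration bound of [2].

**Remark 2.** The SAA satisfies no bound of this form, even for two-point distributions. Take $\phi(z)=z+cz^2$ and $y>1/c$. Let $P$ put mass $p=\frac12+\frac1{2cy}$ at $y$ and the rest at $0$. Then $s_P=0$. The SAA error is $-cy^2(\hat p-p)^2$, where $\hat p$ is the sample frequency of $y$, and this is unbounded as $y\to\infty$.

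For the variance itself, the remainder disappears.

**Corollary 1.** *Let $\epsilon,M,t$ be as in Theorem 1, and let $n\ge Mt$. There is an estimator $\hat v_n$ such that, for every distribution with variance $v$ and finite fourth central moment $m_4$, with probability at least $1-\delta$,*
$$|\hat v_n-v|\le(1+\epsilon)\sqrt{2(m_4-v^2)\,t/n}.$$

*Proof.* See Appendix C.

## 4 Optimality of the Bounds

**Definition 2.** A pair $(C,R)$ of finite nonnegative numbers is *attainable at* $(n,\delta)$ if some estimator $\tilde\rho$ satisfies
$$\mathbb P\Big[\,|\tilde\rho-\rho(P)|\le C\,s_P\sqrt{2\log(1/\delta)/n}+R\,\Big]\ge1-\delta$$
for every $P$ with a finite fourth moment. The estimator may depend on $\phi$, $n$ and $\delta$.

The *optimal constant* $C(\phi)$ is the infimum of all $C$ with the following property: there is $M$ such that, whenever $\delta\le1/M$ and $n\ge M\log(1/\delta)$, some pair $(C,R)$ is attainable at $(n,\delta)$.

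The definition places no limit on $R$, so a lower bound on $C(\phi)$ applies to every distribution-free remainder.

**The leading constant.**

**Theorem 2.** *Every $\phi\in\Phi(\mu,L)$ satisfies $1\le C(\phi)\le C_\kappa$. There is an infinitely differentiable $\phi\in\Phi(\mu,L)$, with Lipschitz $\phi''$, for which $C(\phi)=C_\kappa$. Hence*
$$\max_{\phi\in\Phi(\mu,L)}C(\phi)=\frac{2\sqrt\kappa}{1+\sqrt\kappa}.$$

*Proof.* See Appendix D.

The idea is as follows. Among distributions on two fixed points, $\rho$ is a concave function of the weight, and $s_P$ vanishes at its maximum. An estimator must be almost exact there, so the whole gap to an indistinguishable neighbor is charged to that neighbor. With constant curvature, the neighbor's Gaussian allowance just covers the gap. With varying curvature, it may not.

To say when this happens, define for $h\ne0$
$$\omega(z,h)=\int_0^1(2u-1)\phi''(z+uh)\,du=\frac{\phi'(z)+\phi'(z+h)}h-\frac{2\,[\phi(z+h)-\phi(z)]}{h^2}.$$
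This is the normalized error of the trapezoidal rule for $\phi'$.

**Theorem 3.** *We have $C(\phi)=1$ if and only if*
$$\lim_{\eta\to0}\ \limsup_{|z|\to\infty}\ |\omega(z,\eta z)|=0.\tag{3}$$
*When (3) holds and $t/n$ is small enough, the estimator (2) satisfies Theorem 1 with $1$ in place of $C_\kappa$ and with a different distribution-free remainder. If $\phi''$ has limits at $+\infty$ and $-\infty$, then (3) holds and this remainder is $O_{\phi,\epsilon}(t/n)$.*

*Proof.* See Appendix E.

**The remainder and the sample size.**

**Theorem 4.** *Let $\delta<1/4$ and $t=\log(1/\delta)$. Suppose that $(C,R)$ is attainable at $(n,\delta)$.*

*(a) For every $\phi\in\Phi(\mu,L)$, if $n\ge\kappa t$, then $R\ge\frac1{64L}(t/n)^2$.*

*(b) If $\phi''=L$ on $(-\infty,-1/\mu)$, $\phi''=\mu$ on $(-1/\mu,\infty)$, and $n\ge\kappa t$, then $R\ge\frac L{64\mu^2}(t/n)^2$.*

*(c) If $\phi''=\mu$ on $(-\infty,0)$ and $\phi''=L$ on $(0,\infty)$, then $12Cn\ge\kappa t$.*

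*Proof.* See Appendix F.

Part (a) includes the mean-variance risk. The mean [8] and the variance (Corollary 1) can each be estimated at their asymptotic variance with no remainder. Their sum cannot, whatever the leading constant.

## 5 Application: Multi-Armed Bandits

Consider $K\ge2$ arms with finite fourth moments and OCE risks $\rho_1<\rho_2\le\dots\le\rho_K$. Let $s_i$ be the asymptotic standard deviation of arm $i$, and let $\Delta_i=\rho_i-\rho_1$. The goal is to identify arm $1$ within a budget of $n$ pulls.

As in [2], we use successive rejects [21]. Let $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$. In phase $k=1,\dots,K-1$, each surviving arm is pulled until it has
$$n_k=\Big\lceil\frac{n-K}{(K+1-k)\,\overline{\log}K}\Big\rceil$$
samples, and the arm with the largest estimate is removed. Given a target error probability $\delta$, we use (2) with $\epsilon=1$ and $t=\log(MK^2/\delta)$.

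**Theorem 5.** *There is a universal constant $c$ such that the algorithm returns arm $1$ with probability at least $1-\delta$ whenever*
$$n\ge K+c\,t\,\overline{\log}K\ \max_{i\ge2}\ i\max\Big\{\frac{s_1^2+s_i^2}{\Delta_i^2},\ \frac{\sqrt L}{\mu\sqrt{\Delta_i}},\ \kappa\Big\}.$$

*Proof.* See Appendix G.

Unlike the algorithm of [2], this one takes $\delta$ as an input. In return, it allows heavy-tailed arms, and its budget depends on the arms only through their gaps and asymptotic variances.

## 6 Conclusions and future work

For smooth and strongly convex disutility functions, the OCE risk can be estimated with an error that depends on the distribution only through the asymptotic variance. The worst-case price relative to the Gaussian benchmark is exactly $2\sqrt\kappa/(1+\sqrt\kappa)$, and condition (3) determines when there is no price.

We have not optimized the constant $M$, and we do not give an efficient algorithm for (2). It would be useful to find a fast or streaming estimator with the same guarantee. A formula for $C(\phi)$ when (3) fails is also open.

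## References

[1] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 2007.

[2] A. Ghosh, Prashanth L.A. and K. Jagannathan. Concentration bounds for optimized certainty equivalent risk estimation. arXiv:2405.20933, 2024.

[3] A. Shapiro, D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming*. SIAM, 2009.

[4] D. B. Brown. Large deviations bounds for estimating conditional value-at-risk. *Oper. Res. Lett.*, 2007.

[5] Prashanth L.A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *JMLR*, 2022.

[6] S. Gupte, Prashanth L.A. and S. P. Bhat. Optimized certainty equivalent risk minimization using samples: algorithms, convergence rates, and applications. arXiv:2608.07113, 2026.

[7] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

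[8] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[9] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[10] D. Bartl and S. Eckstein. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

[11] D. Bartl and S. Mendelson. On Monte-Carlo methods in convex stochastic optimization. *Ann. Appl. Probab.*, 2022.

[12] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[13] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[14] A. B. Owen. *Empirical Likelihood*. Chapman & Hall, 2001.

[15] H. Lam and E. Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Oper. Res. Lett.*, 2017.

[16] J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.*, 2021.

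[17] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

[18] S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

[19] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

[20] H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

[21] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

## Appendix A: Proof of Lemma 1

We may assume that $\Delta=\rho(Q)-\rho(P)\ge0$. We regard functions on the union of the two supports as Euclidean vectors, and take products pointwise. Put $a=\sqrt P$, $b=\sqrt Q$ and $d=b-a$. Then $\|d\|\le r$ and $\langle a,b\rangle\ge1-r^2/2$.

Let $h=e_Q-e_P$ and $z=x-e_Q$, so that $x-e_P=z+h$. Define
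$$U=e_P+\phi(z+h)-\rho(P),\qquad f=h\,(1-\phi'(z+h)),$$
$$V=e_Q+\phi(z)-\rho(Q),\qquad g=h\,(1-\phi'(z)).$$
The functions $U,f$ have mean zero under $P$, and $V,g$ have mean zero under $Q$. Also $\|Ua\|=s_P$ and $\|Vb\|=s_Q$. Write
$$S=s_P+s_Q,\qquad G=\|fa\|+\|gb\|,\qquad R_0=\frac{\kappa r^3}{\mu\gamma^3}.$$

**Step 1: the two Bregman divergences.** Taylor's formula gives
$$V-U+\Delta=f+B=g-A,\tag{4}$$
where
$$A=h^2\int_0^1(1-u)\,\phi''(z+uh)\,du,\qquad B=h^2\int_0^1u\,\phi''(z+uh)\,du.$$
Both lie in $[\mu h^2/2,\,Lh^2/2]$, and $B-A=h^2\omega(z,h)$, read as $0$ if $h=0$.

Let $\beta=\sqrt\kappa$. The weight $(1+\beta)u-\beta$ changes sign at $u_0=\beta/(1+\beta)$, so
$$B-\beta A=h^2\int_0^1[(1+\beta)u-\beta]\,\phi''(z+uh)\,du\le h^2\,\frac{L-\mu\beta^2}{2(1+\beta)}=0.\tag{5}$$
Equivalently, $B-A\le\theta(A+B)$ with $\theta=C_\kappa-1\in[0,1)$.

By (4), $\Delta=U-V+\frac12(f+g)+\frac12(B-A)$ and $A+B=g-f$. Multiply by $ab$, sum, and use the four zero means to obtain
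$$\Delta\langle a,b\rangle=\big\langle d,\ Ua+Vb+\tfrac12(fa-gb)\big\rangle+\Omega,\qquad\Omega=\tfrac12\sum(B-A)\,ab,\tag{6}$$
$$\sum(A+B)\,ab=-\langle d,\ fa+gb\rangle\le rG.\tag{7}$$

**Step 2: preliminary bounds.** Let $\Gamma=\mathbb E_PB+\mathbb E_QA\ge\mu h^2$. Since $B\le\kappa\,\mathbb E_PB$ and $A\le\kappa\,\mathbb E_QA$ pointwise, we have $\|Ba\|+\|Ab\|\le\sqrt\kappa\,\Gamma$. By (7),
$$\Gamma=\sum(A+B)\,ab+\langle d,Ab-Ba\rangle\le rG+\gamma^2\Gamma.$$
Thus $\Gamma\le2rG$. Together with (6) and (7), this gives
$$\mu h^2\le2rG,\qquad\|Ba\|+\|Ab\|\le2\gamma^2G,\qquad\Delta\le2r(S+G).\tag{8}$$

**Step 3: the points where $P$ and $Q$ differ substantially.** Let $T=\{|d|>\gamma\min(a,b)\}$. On $T$ we have $\max(a,b)\le2|d|/\gamma$, so $\|a1_T\|$ and $\|b1_T\|$ are at most $2r/\gamma$.

Let $m=\mathbb E_P\psi(X-e_P)$, so that $\psi(z+h)=U+m$. By (1),
$$2\mu mh^2\le h^2\,\mathbb E_P\phi'(X-e_P)^2=h^2+\|fa\|^2\le(|h|+G)^2.$$
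Using (1) again, followed by the AM–GM inequality,
$$|f|\le|h|+|h|\sqrt{2L|U|}+|h|\sqrt{2Lm}\le\gamma|U|+\frac{Lh^2}{2\gamma}+\sqrt\kappa\,G+2\sqrt\kappa\,|h|.$$
Multiply by $a1_T$ and take norms. By (8) and $\sqrt\kappa\,r\le\gamma^2$,
$$\|fa1_T\|\le\gamma S+2\gamma^2G+2\gamma G+2\sqrt{8\gamma GR_0}\le\gamma S+4\gamma G+8R_0.$$
The same argument under $Q$ gives the same bound for $\|gb1_T\|$.

**Step 4: the remaining points.** Let $v=(Vb-Ua)1_{T^c}$, so that $\|v\|\le S$. On $T^c$, (4) gives
$$fa-v=-Vd+\Delta a-Ba,\qquad gb-v=-Ud+\Delta b+Ab.$$
Here $|d|\le\gamma\min(a,b)$. By (8), each right side has norm on $T^c$ at most
$$\gamma S+2\gamma^2(S+G)+2\gamma^2G\le2\gamma S+\gamma G.$$
Adding the bound of Step 3,
$$E:=\max\{\|fa-v\|,\|gb-v\|\}\le3\gamma S+5\gamma G+8R_0.$$
Since $G\le2S+2E$ and $\gamma\le1/100$, it follows that
$$G\le3S+18R_0,\qquad E\le18\gamma S+9R_0.\tag{9}$$
By (8) and (9), we also have
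$$\Delta(1-\langle a,b\rangle)\le r^3(S+G)\le r(\gamma S+R_0).\tag{10}$$

**Step 5: conclusion.** By (5) and (7), $\Omega\le-\frac\theta2\langle d,fa+gb\rangle$. Hence (6) gives
$$\Delta\langle a,b\rangle\le r\,\big\|Ua+Vb+\tfrac{1-\theta}2fa-\tfrac{1+\theta}2gb\big\|\le r\,\|Ua+Vb-\theta v\|+rE.$$
The vector $Ua+Vb-\theta v$ equals $(1+\theta1_{T^c})Ua+(1-\theta1_{T^c})Vb$, so its norm is at most $C_\kappa s_P+s_Q$. Combining this with (9) and (10) proves the lemma. ∎

If we leave $\Omega$ in (6) and use $\frac12\|fa-gb\|\le E$ instead, we obtain an inequality needed in Appendix E:
$$\Delta\le(1+20\gamma)\,rS+10rR_0+\Omega.\tag{11}$$

## Appendix B: Proof of Lemma 2

Let $\mathcal Z=Z(\operatorname{supp}P)$, and let $\mathcal E$ be its linear span. Almost surely, $Z_i=Z(X_i)\in\mathcal Z$ for all $i$. If $\mathcal E=\{0\}$, the empirical distribution works.

Otherwise, for each nonzero $\lambda\in\mathcal E$, the variable $\lambda\cdot Z$ has mean zero and is not almost surely zero. So $\lambda\cdot\zeta<0$ for some $\zeta\in\mathcal Z$. The closed convex set
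$$\Lambda=\{\lambda\in\mathcal E:\ 1+\lambda\cdot\zeta\ge0\text{ for all }\zeta\in\mathcal Z\}$$
therefore contains no ray, and is compact. Let $\hat\lambda$ maximize $W(\lambda)=\prod_i(1+\lambda\cdot Z_i)$ over $\Lambda$, and put $W^*=W(\hat\lambda)\ge W(0)=1$.

**Step 1: $\log W^*\le\tau-1$ with probability at least $1-\delta$.** We take $M_0\ge e$, so the case $\Lambda=\{0\}$ is immediate. Choose $\eta\in(0,1/2)$ with $(1+\eta)/(1-\eta)^2\le1+\epsilon/4$.

For $\lambda\in\Lambda$, put $Y=1+\lambda\cdot Z$ and $D(\lambda)=n(1-\mathbb E\sqrt Y)$. The function $D$ is convex, takes values in $[0,n]$, and vanishes at $0$. Hölder's inequality gives $\mathbb EY^{1-\eta}\le(\mathbb E\sqrt Y)^{2\eta}$. Also,
$$\frac2{1+Y}=1-\frac{Y-1}2+\frac{(Y-1)^2}{2(1+Y)}\le1-\frac{Y-1}2+(\sqrt Y-1)^2.$$
By independence,
$$\mathbb E\,W(\lambda)^{1-\eta}\le e^{-2\eta D(\lambda)},\qquad\mathbb E\,W(\lambda/2)^{-1}\le e^{2D(\lambda)}.$$

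Let $\Lambda_u=\{\lambda\in\Lambda:2\eta D(\lambda)\le u\}$. The set $\Lambda_1$ contains $\Lambda/n$, so we can normalize Lebesgue measure on the span of $\Lambda$ to have $|\Lambda_1|=1$. By convexity, $\Lambda_u\subseteq u\Lambda_1$ for $u\ge1$. Hence $|\Lambda_u|\le1+u^3$ for all $u\ge0$. Define
$$I=\int_\Lambda W(\lambda)^{1-\eta}\,d\lambda,\qquad J=\int_{\Lambda_1}W(\lambda/2)^{-1}\,d\lambda.$$
Then $\mathbb EI\le\int_0^\infty e^{-u}|\Lambda_u|\,du\le7$ and $\mathbb EJ\le e^{1/\eta}$.

Restrict the integral $I$ to $(1-\eta)\hat\lambda+\frac\eta2\Lambda_1\subseteq\Lambda$. Log-concavity of $W$ and Jensen's inequality give
$$I\ge(\eta/2)^3(W^*)^{(1-\eta)^2}\int_{\Lambda_1}W(\lambda/2)^{\eta(1-\eta)}\,d\lambda\ge(\eta/2)^3(W^*)^{(1-\eta)^2}J^{-\eta(1-\eta)}.$$
By Markov's inequality, $I\le14/\delta$ and $J\le2e^{1/\eta}/\delta$ with probability at least $1-\delta$. On this event,
$$(1-\eta)^2\log W^*\le(1+\eta)\log(1/\delta)+O_\eta(1).$$
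The claim follows when $M_0$ is large enough.

**Step 2: construction of $Q$.** Put $w_i=e^{-1/n}/[n(1+\hat\lambda\cdot Z_i)]$. On the event of Step 1, $\prod_i(nw_i)=e^{-1}/W^*\ge e^{-\tau}$. The first-order condition at $\hat\lambda$ reads
$$\sum_iw_i(1+\lambda\cdot Z_i)\le e^{-1/n}\qquad\text{for all }\lambda\in\Lambda.$$
Taking $\lambda=0$ gives $w:=\sum_iw_i<1$. The same condition shows that $y=-\sum_iw_iZ_i/(1-w)$ satisfies $1+\lambda\cdot y>0$ for all $\lambda\in\Lambda$.

Suppose that $y\notin\operatorname{conv}\mathcal Z$. Then some nonzero $\lambda\in\mathcal E$ satisfies $\lambda\cdot\zeta\ge\lambda\cdot y$ on $\mathcal Z$. This forces $\lambda\cdot y<0$, and we rescale so that $\lambda\cdot y=-1$. Now $\lambda\in\Lambda$ and $1+\lambda\cdot y=0$, a contradiction.

Hence $y=\mathbb E_\nu Z$ for a finitely supported $\nu$. The distribution $Q=\sum_iw_i\delta_{X_i}+(1-w)\nu$ lies in $\mathcal Q_n(\tau)$ and has $\mathbb E_QZ=0$. ∎

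## Appendix C: Proofs of Theorem 1 and Corollary 1

Let $Q,Q'\in\mathcal Q_n(\tau)$ have weights $(w_i)$ and $(w_i')$. The Cauchy–Schwarz and AM–GM inequalities give
$$\sum_x\sqrt{Q(x)Q'(x)}\ge\sum_i\sqrt{w_iw_i'}\ge e^{-\tau/n}.$$
Hence $H(Q,Q')\le r:=\sqrt{2\tau/n}\le(1+\epsilon/8)\sqrt{2t/n}$.

Take $\gamma=\epsilon/100$ and $M=\max\{M_0,3\gamma^{-4}\}$. Then $\kappa r^2\le\gamma^4$, and Lemma 1 gives, for all $Q,Q'\in\mathcal Q_n(\tau)$,
$$\rho(Q)-(1+\epsilon)s_Q\sqrt{2t/n}\le\rho(Q')+(C_\kappa+\epsilon)s_{Q'}\sqrt{2t/n}+M\frac L{\mu^2}\Big(\frac tn\Big)^2.\tag{12}$$
Taking $Q'$ to be the empirical distribution shows that $\hat\rho_n$ is finite.

Let $U(x)=e_P+\phi(x-e_P)-\rho(P)$, and apply Lemma 2 to
$$Z(x)=\big(\phi'(x-e_P)-1,\ \ U(x),\ \ U(x)^2-s_P^2\big).$$
With probability at least $1-\delta$, some $Q'\in\mathcal Q_n(\tau)$ has $\mathbb E_{Q'}Z=0$. The three coordinates give, in turn, $e_{Q'}=e_P$, $\rho(Q')=\rho(P)$ and $s_{Q'}=s_P$. Using $Q'$ in (2) proves the lower bound. Taking the supremum over $Q$ in (12) proves the upper bound. ∎

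For Corollary 1, apply (12) to $\phi(z)=z+cz^2$, divide by $c$, and let $c\to\infty$. This gives (12) with the variance in place of $\rho$, with $\sqrt{m_4-v^2}$ in place of $s$, with $C_\kappa=1$, and with no remainder. Define $\hat v_n$ by (2) with the same replacements. The argument above then applies to
$$Z(x)=\big(x-m,\ (x-m)^2-v,\ (x-m)^4-m_4\big),$$
where $m$ is the mean. ∎

## Appendix D: Proof of Theorem 2

Theorem 1 gives $C(\phi)\le C_\kappa$, because $\log(M/\delta)/\log(1/\delta)\to1$ as $\delta\to0$.

For the lower bounds, put $t=\log(1/\delta)$. We use Le Cam's two-point argument. If $(C,R)$ is attainable at $(n,\delta)$ and $\sum\min(P^{\otimes n},Q^{\otimes n})>2\delta$, then the intervals guaranteed under $P$ and $Q$ must intersect. Thus
$$|\rho(Q)-\rho(P)|\le C(s_P+s_Q)\sqrt{2t/n}+2R.\tag{13}$$

**Pairs of two-point distributions.** For small $\eta>0$, consider triples $(x,y,h)$ with
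$$x<0<y,\qquad|x|\asymp y,\qquad|h|\asymp\eta y,\qquad h\,[\phi(y)-\phi(x)]\ge0.\tag{14}$$
All implied constants are independent of $\eta$ and $y$. For $|u|\le|h|$, define $p(u)$ by
$$\frac{p(u)}{1-p(u)}=\frac{1-\phi'(x+u)}{\phi'(y+u)-1}.$$
The distribution on $\{x,y\}$ with mass $p(u)$ at $y$ has minimizer $-u$. The numerator and denominator on the right are both of order $y$. The log-odds are therefore bounded, and they decrease in $u$ at a rate of order $1/y$.

Let $Q$ and $P$ have masses $q=p(0)$ and $p=p(h)$ at $y$. Then $e_Q=0$ and $e_Q-e_P=h$. The masses are bounded away from $0$ and $1$. The difference $q-p$ has the sign of $h$, and $|q-p|\asymp\eta$.

Let $A,B$ be as in Appendix A, and put
$$j_Q=\phi(y)-\phi(x),\qquad j_P=\phi(y+h)-\phi(x+h),\qquad\Xi=(q-p)j_Q\ge0.$$
Taking expectations of (4) under $P$ and under $Q$ gives
$$\Delta:=\rho(Q)-\rho(P)=\Xi+\mathbb E_PB=(q-p)j_P-\mathbb E_QA.$$
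We have $s_Q=\sqrt{q(1-q)}\,|j_Q|$ and $s_P=\sqrt{p(1-p)}\,|j_P|$. Moreover,
$$H:=H(P,Q)=(1+O(\eta))\frac{|q-p|}{2\sqrt{q(1-q)}},\qquad\mathbb E_PB=(1+O(\eta))\,\mathbb E_QB.$$
Therefore
$$\frac\Delta{H\,(s_P+s_Q)}=(1+O(\eta))\,\Theta,\qquad\Theta=\frac{2\Xi+2\,\mathbb E_QB}{2\Xi+\mathbb E_Q(A+B)}=1+\frac{h^2\,\mathbb E_Q\,\omega(X,h)}{2\Xi+\mathbb E_Q(A+B)}.\tag{15}$$

**Lemma 3.** *Let $C_0\ge1$. Suppose that, for each $\eta$ in a sequence tending to $0$, there are triples satisfying (14) with arbitrarily large $y$ and with $\Theta\ge C_0-O(\eta)$. Then $C(\phi)\ge C_0$.*

*Proof.* Fix $C<C_0$ and $\gamma\in(C/C_0,1)$, and put $n=\lfloor2\gamma^2t/H^2\rfloor$. Since $H\asymp\eta$, for fixed $t$ and $\eta$ we can pass to a subsequence of triples with $y\to\infty$ and $n$ constant.

Let $\alpha=1-H^2/2$, let $\nu$ be the distribution $\sqrt{PQ}/\alpha$, and let $l=\log(Q/P)=O(H)$. Since $\mathbb E_\nu\sinh(l/2)=0$, we have $\mathbb E_\nu l=O(H^3)$. Jensen's inequality gives
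$$\sum\min(P^{\otimes n},Q^{\otimes n})=\alpha^n\,\mathbb E_{\nu^{\otimes n}}\,e^{-|\sum_il(X_i)|/2}\ge\exp\big(-\gamma^2t-O(\sqrt t+\eta t)\big).$$
This exceeds $2e^{-t}$ for all large $t$ and small $\eta$. If $(C,R)$ were attainable at $(n,e^{-t})$, then (13) and (15) would give
$$\Delta\le(1+O(\eta))\frac C{\gamma C_0}\,\Delta+2R.$$
For small $\eta$ this is impossible, since $\Delta\ge\mu h^2/2\to\infty$. Both $t$ and $n/t\asymp\eta^{-2}$ can be taken arbitrarily large, which proves the lemma. ∎

**The bound $C(\phi)\ge1$.** Take $x=-y/(2\sqrt\kappa)$ and $h=\eta y$. By (1), $j_Q\ge3\mu y^2/8$. Hence $\Xi$ is at least of order $\eta y^2$, and $\Theta=1+O(\eta)$. Lemma 3 applies with $C_0=1$.

**An extremal disutility.** Let $(\eta_k)$ be a dense sequence in $(0,1/(2\sqrt\kappa))$. For a large constant $N>4\kappa$, put $y_k=N^k$ and $h_k=\eta_ky_k$. Recall that $u_0=\sqrt\kappa/(1+\sqrt\kappa)$.

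Choose infinitely differentiable $\chi_k:\mathbb R\to[0,1]$ with $|\chi_k'|\le2$, supported in $[u_0h_k,h_k]$ and equal to $1$ on $[u_0h_k+1,\,h_k-1]$. If the last interval is empty, take $\chi_k=0$. Define $\phi$ by $\phi(0)=0$, $\phi'(0)=1$ and
$$\phi''(z)=\mu+(L-\mu)\sum_{k\ge1}\big[\chi_k(z-y_k)+\chi_k(z-x_k)\big],\qquad x_k\in\big[-2\sqrt\kappa\,y_k,\ -y_k/\sqrt\kappa\,\big].$$
For any such choice of $(x_k)$, the bumps are disjoint. So $\phi\in\Phi(\mu,L)$, and $\phi''$ is smooth and Lipschitz.

We choose the $x_k$ inductively. The value $\phi(x_k)$ depends only on $x_1,\dots,x_k$, and it is continuous in $x_k$. By (1), for large $N$, it is at least $\phi(y_k)$ at the left end of the allowed interval and at most $\phi(y_k)$ at the right end. We can therefore arrange that $\phi(x_k)=\phi(y_k)$.

Fix a small $\eta>0$ and take a subsequence with $\eta_k\to\eta$. The triples $(x_k,y_k,h_k)$ satisfy (14) with $\Xi=0$. At both atoms $z$, the function $u\mapsto\phi''(z+uh_k)$ tends to $\mu$ on $(0,u_0)$ and to $L$ on $(u_0,1)$. This is the equality case of (5), so $B/A\to\sqrt\kappa$ and $\Theta\to C_\kappa$. Lemma 3 gives $C(\phi)\ge C_\kappa$. ∎

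## Appendix E: Proof of Theorem 3

The definition of $\omega$ gives
$$|\omega|\le L/2,\qquad\omega(z+h,-h)=-\omega(z,h),\qquad|\partial_h\omega(z,h)|\le2L/|h|\ \text{ a.e.}\tag{16}$$

**Necessity.** Suppose that (3) fails. Then there is $\omega_0>0$ such that, for arbitrarily small $\eta>0$, there are pairs $(z,h)$ with $|z|$ arbitrarily large, $|h|\asymp\eta|z|$ and $|\omega(z,h)|\ge\omega_0$. By the second identity in (16), we may assume that $\omega(z,h)\ge\omega_0$.

Let $z^*$ be the point of opposite sign with $\phi(z^*)=\phi(z)$. By (1), $|z^*|\asymp|z|$. For $N\ge1$,
$$\int_0^N\omega(z^*+vh,h)\,dv=\int_0^1(2u-1)\int_u^{N+u}\phi''(z^*+vh)\,dv\,du.$$
The inner integral differs from its value at $u=0$ by at most $L$, so the left side is at least $-L$. Hence some $z'=z^*+vh$ with $v\in[0,N]$ has $\omega(z',h)\ge-L/N$.

Let $x<0<y$ be the points $z$ and $z'$, with $N\eta$ small and $|z|$ large. The function $\phi$ is decreasing between $z^*$ and $z'$ if $z^*<0$, and increasing there if $z^*>0$. In both cases $h[\phi(y)-\phi(x)]\ge0$, so (14) holds.

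The mass of $Q$ at $z$ is at least some $c_1>0$ that depends only on $\kappa$. Taking $N=2L/(c_1\omega_0)$ gives $\mathbb E_Q\,\omega(X,h)\ge c_1\omega_0/2$. Also $|j_Q|=O(N|h||z|)$, so $\Xi=O(Nh^2)$, while $A+B\le Lh^2$. By (15), $\Theta\ge1+c_2$ for some $c_2>0$ independent of $\eta$. Lemma 3 gives $C(\phi)>1$.

**Sufficiency.** Assume (3) and fix $\gamma\le1/100$. We use the notation of Appendix A, and implied constants depend only on $\mu,L,\gamma$. We claim that for each small enough $r$ there is $N=N(r)\ge1$, independent of $P$ and $Q$, such that
$$\Omega\le8\gamma rS+LN^2r^2.\tag{17}$$
Since $\Omega\le Lh^2/4$, we may assume that $\sigma:=|h|/r>N$ and $Lh^2>\gamma rS$.

By (8), $G\ge\mu\sigma^2r/2$. Since $R_0=O(r^3)$, (9) gives $G\le4S$ for small $r$. Consequently,
$$\mu h^2\le8rS,\qquad S\asymp G\asymp\sigma^2r=|h|\sigma.$$
One of the two terms of $G$ is of order $|h|\sigma$. Under the corresponding distribution $P'\in\{P,Q\}$, the variable $\phi'(X-e_{P'})$ has mean $1$ and standard deviation of order $\sigma$. By (1), $\psi(X-e_{P'})$ then has mean of order $\sigma^2$. Its standard deviation is $s_{P'}=O(\sigma^2r)$.

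By Chebyshev's inequality, $\psi(x-e_{P'})\asymp\sigma^2$ outside a set of $P'$-probability $O(r^2)$. By the Cauchy–Schwarz inequality, this exceptional set contributes $O(r)$ to $\sum ab$. At every other point, for large $N$ and small $r$, we have $|z|\asymp\sigma$ and $|h/z|\asymp r$.

For small $r$, condition (3) gives $\limsup_{|z|\to\infty}|\omega(z,\eta z)|\le\gamma\mu/2$ for each $\eta$ in this range $|\eta|\asymp r$. By (16), the functions $\eta\mapsto\omega(z,\eta z)$ are equicontinuous on the range, which is compact. So we can choose $N(r)$ such that $|\omega(z,h)|\le\gamma\mu$ at every nonexceptional point. Hence
$$\Omega\le\tfrac12h^2\big(\gamma\mu+O(r)\big)\le\gamma\mu h^2\le8\gamma rS,$$
which proves (17).

Combining (11) and (17) gives
$$\Delta\le(1+28\gamma)\,rS+10rR_0+LN^2r^2.$$
Using this in place of Lemma 1 in Appendix C proves the stated bound for (2). With Theorem 2, it follows that $C(\phi)=1$.

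Finally, suppose that $\phi''$ has limits at $\pm\infty$. Then $\omega(z,h)\to0$ as $|z|\to\infty$, uniformly over $|h|\le|z|/2$. So (3) holds, $N$ can be chosen independently of $r$, and the remainder is $O(r^2)=O(t/n)$. ∎

## Appendix F: Proof of Theorem 4

In each part, $P$ is a point mass, and $Q$ moves mass $\pi\le\min\{1/2,\ t/(4n)\}$ from it to a second point. Then
$$\sum\min(P^{\otimes n},Q^{\otimes n})=(1-\pi)^n\ge e^{-t/2}>2\delta,$$
so (13) applies with $s_P=0$.

**(a)** For $y>0$, let $x<0$ satisfy $\phi(x)=\phi(y)$. Then $\phi'(x)<0$, and (1) gives $|\phi'(x)|\le\sqrt\kappa\,\phi'(y)$. Put $P=\delta_y$ and $Q=(1-\pi)\delta_y+\pi\delta_x$, where
$$\frac\pi{1-\pi}=\frac{\phi'(y)-1}{1+|\phi'(x)|}.$$
Then $e_Q=0$, $s_Q=0$, $\rho(Q)=\phi(y)$ and $\rho(P)=y$.

The mass $\pi$ is continuous in $y$ and tends to $0$ as $y\downarrow0$. Its lower limit as $y\to\infty$ is at least $1/(1+\sqrt\kappa)$, which exceeds $t/(4n)$. So we can choose $y$ with $\pi=t/(4n)$. By (13) and $L$-smoothness,
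$$2R\ge\phi(y)-y\ge\frac{(\phi'(y)-1)^2}{2L}\ge\frac{\pi^2}{2L}.$$

**(b)** Use the same pair. For this $\phi$, we have $|\phi'(x)|=\sqrt\kappa\,\phi'(y)\ge\sqrt\kappa$ and $\phi(y)-y=(\phi'(y)-1)^2/(2\mu)$. Hence $2R\ge\kappa\pi^2/(2\mu)$.

**(c)** Put $\pi=\min\{t/(4n),\ 1/(1+\sqrt\kappa)\}$, $P=\delta_0$ and $Q=(1-\pi)\delta_0+\pi\delta_y$. With $D=\pi L+(1-\pi)\mu$, direct calculation gives
$$e_Q=\frac{\pi Ly}D,\qquad\rho(Q)=\pi y+\frac{\pi(1-\pi)L\mu}{2D}\,y^2,$$
$$\lim_{y\to\infty}\frac{s_Q}{\rho(Q)}=\frac{(1-\pi)^2\mu-\pi^2L}{D\sqrt{\pi(1-\pi)}}=:\ell.$$
Dividing (13) by $\rho(Q)$ and letting $y\to\infty$ gives $1\le C\ell\sqrt{2t/n}$.

If $\pi=1/(1+\sqrt\kappa)$, then $\ell=0$, which is impossible. So $\pi=t/(4n)$. Since $\ell\le1/(\kappa\pi^{3/2})$, we obtain
$$1\le\frac{\sqrt8\,C}{\kappa\pi}\le\frac{12Cn}{\kappa t}.\qquad∎$$

## Appendix G: Proof of Theorem 5

Draw the sample sequence of each arm in advance. The budget condition gives, for every phase $k$ and every $i\ge K+1-k$,
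$$n_k\ge c\,t\max\Big\{\frac{s_1^2+s_i^2}{\Delta_i^2},\ \frac{\sqrt L}{\mu\sqrt{\Delta_i}},\ \kappa\Big\}.$$
For $c\ge M$, Theorem 1 applies at level $\delta/K^2$ to each arm and each $n_k$. By a union bound, all these estimates satisfy their bounds with probability at least $1-\delta$.

On this event, fix a phase $k$ and an index $i\ge K+1-k$. For large enough $c$, the estimate of arm $1$ exceeds $\rho_1$ by at most
$$3s_1\sqrt{2t/n_k}+M\frac L{\mu^2}\Big(\frac t{n_k}\Big)^2<\frac{\Delta_i}2.$$
The estimate of arm $i$ falls below $\rho_i$ by at most $2s_i\sqrt{2t/n_k}<\Delta_i/2$. So arm $i$ has a larger estimate than arm $1$.

Phase $k$ has $K+1-k\ge2$ surviving arms, and one of them has index at least $K+1-k$. Hence arm $1$ is never removed. ∎
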